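# When Reweighting Fails: Limits of Error-Budget Decoding under Fixed-Weight Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a binary sequence of length $k$ from distinct channel outputs, each containing exactly $t<k/2$ substitutions. Papadopoulou, Yehezkeally, Rameshwar and Wachter-Zeh proposed a sequential vote in which the weight of an output is linear in its remaining error budget. They conjectured a threshold for this decoder and left the choice of better weights open. We determine how far reweighting can go when the signs of the weights and the most-reliable-first order are retained. A new harmonic rule succeeds from an explicit number $N_{\rm bud}$ of outputs, while a single output-set of almost that size defeats all such weightings at once. The two bounds differ by at most a constant, depending only on $\epsilon$, when $t\le(\frac12-\epsilon)k$, and they agree asymptotically for all $t$. Consequently, no such weighting attains the conjectured threshold when $t/k$ tends to a limit in $[1-1/\sqrt2,\frac12)$. We also refute both parts of the conjecture by small examples. Finally, we show that linear weights can tolerate fewer missing outputs than bit-wise majority, by a worst-case factor of order $\sqrt{\log k}$.

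## I. Introduction

In Levenshtein's sequence reconstruction problem [1], a receiver must identify a sequence from several distinct corrupted copies. If each copy has at most $t$ substitutions and no code is used, bit-wise majority needs no more copies in the worst case than any other decoder. Voting also underlies algorithms for coded reconstruction [2], [3], and for reconstruction from few outputs that are far apart [4].

The channel with exactly $t$ substitutions was introduced in [5]. Papadopoulou, Yehezkeally, Rameshwar and Wachter-Zeh [6] found its reconstruction threshold $N_{\rm wc}$ and showed that majority misses it for every $t\ge2$. They then designed a decoder that fixes one position at a time, most reliable first. Each output is weighted by the number of correct entries minus the number of errors it should still contain. They proved that the first decision is correct given $N_{\rm wmaj}$ outputs. On the basis of exhaustive searches, they conjectured that $\max\{N_{\rm wc},N_{\rm wmaj}\}$ outputs suffice for all decisions, and that the decoder succeeds whenever majority does. They also raised the possibility of other weights [6, Sec. IV-A]. To our knowledge, both the conjecture and the choice of weights have remained open.

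Our main result is a lower bound for every choice of weights with the same signs as in [6], including weights computed from the received set. It is matched, to the accuracy stated in the abstract, by a fixed rule that needs no backtracking. Among outputs that are more often right than wrong, this rule gives *more* weight to the *less* reliable ones. This is the reverse of both the linear rule and the log-odds rule that is optimal for independent voters [7].

Section II defines the decoders and recalls known results. Section III proves the guarantee and the lower bound. Section IV gives the small counterexamples and analyzes the linear weights.

## II. Preliminaries & System Setup

### A. Notation

Throughout, $1\le t<k/2$ and $[k]=\{1,\dots,k\}$. We take the transmitted sequence to be $\mathbf 0$. This is harmless for lower bounds, and the decoders for which we prove guarantees commute with translations. An *output-set* is a subset $Y$ of the sphere $S=\{\mathbf y\in\mathbb F_2^k:\mathrm{wt_H}(\mathbf y)=t\}$, and $M\triangleq|S|=\binom kt$.

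For $R\subseteq[k]$, let $s_R(\mathbf y)$ be the number of ones of $\mathbf y$ in $R$. Put $p_1\triangleq\frac tk$, $p_2\triangleq\frac{t(t-1)}{k(k-1)}$ and $a_+\triangleq\max\{a,0\}$. Binomial coefficients with an out-of-range lower index are zero. The notation $t/k\to p$ includes $k\to\infty$.

### B. Budget Decoders

**Definition 1.** A *budget decoder* keeps a set $R$ of undecided positions, initially $[k]$. The *budget* $s$ of an output is $t$ minus its number of disagreements with the bits decided so far. With $r=|R|$, a step proceeds as follows.

1. Each output gets a real weight $w(\mathbf y)$ with $\operatorname{sgn}w(\mathbf y)=\operatorname{sgn}(r-2s)$. Equal budgets get equal weights.
2. The votes $v_j=\sum_{\mathbf y\in Y}w(\mathbf y)(-1)^{\mathbf y[j]}$ are computed for $j\in R$.
3. A position maximizing $|v_j|$ is selected and removed from $R$. It is decided as $0$ if $v_j>0$ and as $1$ if $v_j<0$.

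A branch is abandoned if the selected vote is zero or a budget leaves $[0,|R|]$. Ties in the selection are explored by backtracking, and the first complete branch is returned.

The magnitudes of the weights may depend on $k$, $t$, $Y$ and all earlier steps. The *linear* rule $w=r-2s$ gives Algorithm 1 of [6].

A step is *correct* if the selected vote is positive. While all steps are correct, the budget of $\mathbf y$ equals $s_R(\mathbf y)$ and stays in range. We say that $Y$ *defeats* a decoder if no branch consists of $k$ correct steps. The *threshold* of a decoder is the least $N$ such that it succeeds on all output-sets of size at least $N$.

### C. Known Results

The thresholds of an optimal decoder [6, Th. 2] and of bit-wise majority [5, Th. 1] are
$$N_{\rm wc}=2\binom{k-2}{t-1}+1,\qquad N_{\rm maj}=2\binom{k-1}{t-1}+1 .$$
By [6, Lem. 5], the first step of the linear decoder is correct given $N_{\rm wmaj}\triangleq\lfloor\binom{k-1}{t-1}/(1-\frac tk)\rfloor+1$ outputs. Conjecture 1 of [6] asserts that the linear decoder succeeds

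- **(C1)** on every $Y$ with $|Y|\ge\max\{N_{\rm wc},N_{\rm wmaj}\}$;
- **(C2)** on every $Y$ on which bit-wise majority succeeds.

Unlike [6], we allow $|Y|$ to be even. The counterexamples in Section IV-A have odd size, so they apply under either convention.

We use Hoeffding's inequality [8]: if $X$ is the sum of $\ell$ values drawn, with or without replacement, from a population lying in an interval of length $c$, then $\Pr(|X-\mathbb EX|>a)\le2\exp(-2a^2/(\ell c^2))$.

**Table I.** Thresholds when $t/k\to p\in(0,\frac12)$.

| Notation | Limit as a fraction of $M$ | Source | Significance |
|---|---|---|---|
| $N_{\rm wc}$ | $2p(1-p)$ | [6] | Optimal decoder |
| $N_{\rm wmaj}$ | $p/(1-p)$ | [6] | Suffices for the first step |
| $N_{\rm maj}$ | $2p$ | [5] | Bit-wise majority |
| $N_{\rm bud}$ | $\rho(p)>p/(1-p)$ | Ths. 1, 2 | Best budget decoder, asymptotically |
| $N_{\rm lin}$ | $\lambda(p)\ge\rho(p)$ | Th. 4 | Linear weights |

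## III. Budget Decoding: Guarantees and Limitations

### A. The harmonic rule

We first extend the averaging argument of [6, Lem. 5] to an arbitrary step. For $j\in R$, $r=|R|$ and $s=s_R(\mathbf y)$, define
$$h(\mathbf y)\triangleq\begin{cases}r-1-s,&\mathbf y[j]=0,\\ 1-s,&\mathbf y[j]=1.\end{cases}$$
Since $2h(\mathbf y)=(r-2)(-1)^{\mathbf y[j]}+\sum_{i\in R}(-1)^{\mathbf y[i]}$, we have
$$\sum_{i\in R\setminus\{j\}}(v_j+v_i)=2\sum_{\mathbf y\in Y}w(\mathbf y)h(\mathbf y).\tag{1}$$

**Lemma 1.** Let $Y\neq\emptyset$. Suppose that the first step of a branch that is not correct selects $j\in R$. Then $r\ge2$ and $\sum_Ywh\le0$. If the weights are a fixed function of $(r,s)$, then for every $\eta\ge0$,
$$|Y|\le\sum_{\mathbf y\in S}\big(1-\eta\,w(\mathbf y)h(\mathbf y)\big)_+.\tag{2}$$

*Proof.* For $r=1$ the vote is $\sum_Y|w|>0$, so $r\ge2$. As $v_j\le0$ has maximal modulus, every term on the left of (1) is nonpositive. Hence $|Y|\le\sum_Y(1-\eta wh)$, which implies (2). ∎

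**Definition 2.** For $r\ge2$, the *harmonic* rule is
$$w=\begin{cases}1/(r-1-s),&s<r/2,\\0,&s=r/2,\\-1/(s-1),&s>r/2.\end{cases}$$
For $r=1$ it is $w=1-2s$.

Let $f_r(s)\triangleq\frac{(r-2)s}{r(r-1-s)}$ for $0\le s<r/2$, and extend it by $f_r(r/2)=1$ and $f_r(r-s)=f_r(s)$. Put
$$T_r\triangleq\sum_{s=0}^r\binom rs\binom{k-r}{t-s}f_r(s),\qquad N_{\rm bud}\triangleq1+\Big\lfloor\max_{2\le r\le k}T_r\Big\rfloor .$$

**Theorem 1.** For all $1\le t<k/2$, the harmonic decoder succeeds without backtracking whenever $|Y|\ge N_{\rm bud}$.

*Proof.* Suppose a step is not correct, and apply (2) with $\eta=1$. Consider the outputs with $s_R=s<r/2$. The summand is $0$ if $\mathbf y[j]=0$. It is $\frac{r-2}{r-1-s}$ if $\mathbf y[j]=1$, which holds for a fraction $s/r$ of them. Its average is therefore $f_r(s)$. The case $s>r/2$ is symmetric, and for $s=r/2$ the summand is $1$. Thus $|Y|\le T_r<N_{\rm bud}$. ∎

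To compare $N_{\rm bud}$ with the known thresholds, let
$$\tau_r(p)\triangleq\sum_{s=0}^r\binom rsp^s(1-p)^{r-s}f_r(s),\qquad\rho(p)\triangleq\sup_{r\ge2}\tau_r(p).$$

**Lemma 2.**

1. If $t\ge2$, then $N_{\rm wc}\le N_{\rm bud}<N_{\rm maj}$.
2. If $k\ge5t-4$, then $N_{\rm bud}=N_{\rm wc}$.
3. If $t/k\to p\in(0,\frac12)$, then $N_{\rm bud}/M\to\rho(p)>\frac p{1-p}$, and the values of $r$ maximizing $T_r$ stay bounded.

*Proof.* We have $T_2=N_{\rm wc}-1=2(p_1-p_2)M$. Also $T_r/M=\mathbb Ef_r(s)$, where $s=s_{[r]}(\mathbf y)$ and $\mathbf y$ is uniform on $S$.

1) We have $f_r(s)\le2s/r$, strictly unless $s\in\{0,r/2\}$. If $r=k$, then $s=t$. If $r<k$, then $s$ takes both positive values $\min\{r,t\}$ and $\min\{r,t\}-1$. In either case $T_r<2p_1M=N_{\rm maj}-1$.

2) Direct evaluation gives $T_3=T_2/2$. For $r\ge4$,
$$f_r(s)\le\frac sr+\frac{2s(s-1)}{r(r-2)}.$$
Indeed, $f_r(s)=\frac sr+\frac{s(s-1)}{r(r-1-s)}$ for $s<r/2$, and the bound is at least $1$ for $s\ge r/2$. Since $\mathbb E[s(s-1)]=r(r-1)p_2$, we get $T_r/M\le p_1+3p_2$. This is at most $T_2/M$ when $5p_2\le p_1$, that is, when $k\ge5t-4$.

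3) For fixed $r$, $T_r/M\to\tau_r(p)$. If $r=r(k)\to\infty$, then $s/r\to p$ in probability, so $T_r/M\to\frac p{1-p}$. It therefore suffices to find one $r$ with $\tau_r(p)>\frac p{1-p}$.

Let $U=J/(r-2)$ with $J\sim\mathrm{Bin}(r-1,p)$. Keeping the terms $s<r/2$ and substituting $s=J+1$ gives
$$\tau_r(p)\ge p\,\mathbb E\Big[\frac{\mathbb 1\{U<1/2\}}{1-U}\Big].$$
Bound $1/(1-U)$ below by its tangent at $\mathbb EU=p+\frac p{r-2}$. For large $r$ the tangent is uniformly bounded on the range of $U$, and $\Pr(U\ge\frac12)=e^{-\Omega(r)}$. Hence, for large $r$,
$$\tau_r(p)\ge\frac p{1-p-p/(r-2)}-e^{-\Omega(r)}>\frac p{1-p}.\qquad∎$$

### B. Forcing the decoding order

Lemma 1 describes a set $R$ on which the decoder may err. The difficulty in proving a converse is that the decoder chooses its own order and might never reach $R$. We now force it there, whatever its weights.

Fix $5\le r\le k$, and put $n=r-1$, $B=\{2,\dots,r\}$ and $C=[k]\setminus[r]$. The *type* of $\mathbf y$ is $s=s_{[r]}(\mathbf y)$, and $\underline s\triangleq\min\{s,r-s\}$. A *fibre* is a class of outputs in $S$ that agree on $C$. There are $Z_s\triangleq\binom{k-r}{t-s}$ fibres of type $s$, each of size $\binom rs$. Call $\mathbf y$ *helpful* if $(r-2s)(-1)^{\mathbf y[1]}>0$, and *misleading* otherwise.

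Our sets contain all misleading outputs and prescribed proportions of the helpful ones.

**Definition 3.** A *profile* is a sequence $0=\beta_0=\beta_1\le\beta_2\le\dots\le\beta_r$ with $\beta_s=1$ for $s\ge r/2$. An index $s$ is *fractional* if $0<\beta_s<1$. The *multiplicity* of an output of type $s$ is $\mu(\mathbf y)=\beta_s$ if $\mathbf y[1]=0$, and $\mu(\mathbf y)=\beta_{r-s}$ if $\mathbf y[1]=1$.

Thus $\mu=1$ on misleading outputs and $\mu=\beta_{\underline s}$ on helpful ones.

For a nonempty $A\subseteq C$ of size $m$, a *layer* is a set $\Lambda=\{\mathbf y\in S:s_{[r]\cup A}(\mathbf y)=\sigma\}$. It is *low* if $2\sigma<r+m$ and *high* if $2\sigma>r+m$. A layer is a union of fibres, and the number of these of type $s$ is
$$V_s\triangleq L\binom m{\sigma-s},\qquad\text{where } L\triangleq\binom{k-r-m}{t-\sigma}.$$
For a function $\nu$ on $S$, define
$$D_1(\nu)\triangleq\sum_{\mathbf y\in\Lambda}\nu(\mathbf y)\Big(\mathbf y[1]-\frac{s_B(\mathbf y)}n\Big),\qquad D_2(\nu)\triangleq\sum_{\mathbf y\in\Lambda}\nu(\mathbf y)\Big(\frac{s_B(\mathbf y)}n-\frac{s_A(\mathbf y)}m\Big).$$
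We write $D_i(Y)$ when $\nu$ is the indicator of $Y$.

**Definition 4.** A set $Y$ is *steering* if it is invariant under the cyclic shift of $B$ and, for every nonempty $A\subseteq C$:

- $D_1(Y),D_2(Y)\ge0$ on low layers, and $D_1(Y),D_2(Y)\le0$ on high layers;
- $D_2(Y)>0$ on at least one low layer.

**Lemma 3.** Let $Y$ be steering. Suppose that whenever a budget decoder reaches $R=[r]$ by correct steps, its weights satisfy $\sum_Ywh<0$ for $j=1$. Then $Y$ defeats it.

*Proof.* Suppose that correct steps have led to $R=[r]\cup A$ with $A\ne\emptyset$. The weight is a constant $w_\sigma$ on each layer, positive on low layers, negative on high ones and zero otherwise. All positions of $B$ have the same vote $v_B$. Summing over layers,
$$v_B-v_1=2\sum_\sigma w_\sigma D_1(Y)\ge0,\qquad\frac1m\sum_{a\in A}v_a-v_B=2\sum_\sigma w_\sigma D_2(Y)>0.$$
A correct step selects a position with the largest vote, so it selects a position of $A$.

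A correct branch must therefore reach $R=[r]$. There (1) gives $v_1+v_B<0$. Every positive vote is then exceeded in modulus by a negative one, and no correct step is available. ∎

We next check the inequalities of Definition 4 for multiplicities.

**Lemma 4.** For every profile and every low layer, $V_{r-s}\le V_s$ for $s<r/2$, and
$$D_1(\mu)\ge\frac1k\sum_{1\le s<r/2}(1-\beta_s)V_s,\tag{3}$$
$$D_2(\mu)\ge\frac Lk\sum_{1\le s\le r/2}(\beta_s-\beta_{s-1})\binom{m-1}{\sigma-s}.\tag{4}$$

*Proof.* For integers $\ell\ge0$ and $a>b$ with $a+b<\ell$,
$$\binom\ell a-\binom\ell b\ge\frac1{\ell+1}\binom\ell a.\tag{5}$$
This is trivial for $b<0$. Otherwise $b<a'\triangleq\min\{a,\ell-a\}$, and $\binom\ell b\le\binom\ell{a'-1}=\frac{a'}{\ell-a'+1}\binom\ell a$ gives (5).

A complete fibre contributes zero to $D_1$. For $s<r/2$, the helpful outputs of a fibre of type $s$ contribute $-\binom{n-1}{s-1}$, and those of a fibre of type $r-s$ contribute $+\binom{n-1}{s-1}$. Hence
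$$D_1(\mu)=\sum_{1\le s<r/2}\binom{n-1}{s-1}(1-\beta_s)(V_s-V_{r-s}).$$
Since $(\sigma-s)+(\sigma-r+s)<m$, (5) gives $V_s-V_{r-s}\ge V_s/k$. This proves the first two claims.

By symmetry, $D_2(\mu)=\sum_\Lambda\mu(\mathbf y)(\mathbf y[b]-\mathbf y[a])$ for any $b\in B$ and $a\in A$. Pair each output having $\mathbf y[b]=1$, $\mathbf y[a]=0$ with the output obtained by exchanging these entries. If $\mathbf y[1]=0$ and $B\setminus\{b\}$ carries $s-1$ ones, the pair contributes $\beta_s-\beta_{s-1}$. If $\mathbf y[1]=1$ and $B\setminus\{b\}$ carries $s-1$ zeros, it contributes $\beta_{s-1}-\beta_s$. Therefore
$$D_2(\mu)=L\sum_{s=1}^{\lceil r/2\rceil}(\beta_s-\beta_{s-1})\binom{n-1}{s-1}\left[\binom{m-1}{\sigma-s}-\binom{m-1}{\sigma-r+s-1}\right].$$
The bracket vanishes if $s=(r+1)/2$. For $s\le r/2$, (5) applies because $2\sigma-r-1<m-1$. This proves (4). ∎

**Remark 1.** Complementing all outputs replaces $t$ by $k-t$, exchanges low and high layers, and negates $D_1$ and $D_2$. It preserves multiplicities and helpfulness. Lemma 4 did not use $t<k/2$, so $D_1(\mu),D_2(\mu)\le0$ on high layers.

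We must now round multiplicities to a set. Every layer matters, because the decoder may put almost all its weight on a very small one.

**Lemma 5.** Fix $r\ge5$ and a profile with at least one fractional index, such that $\beta_{s-1}<\beta_s<\beta_{s+1}$ at every fractional index $s$. Let $t/k\to p\in(0,\frac12)$. For large $k$ there is a steering set that contains all misleading outputs and a proportion $\tilde\beta_s$ of the helpful outputs of type $s$. Here $\tilde\beta_s\in[\beta_{\underline s}-1/Z_s,\ \beta_{\underline s})$ if $\underline s$ is fractional, and $\tilde\beta_s=\beta_{\underline s}$ otherwise.

*Proof.* For each type $s$ with $\underline s$ fractional, choose $\lceil\beta_{\underline s}Z_s\rceil-1$ fibres of that type uniformly at random, and keep the helpful outputs of these fibres only. On all other outputs $\mu\in\{0,1\}$ determines membership. The resulting set $Y$ is invariant under permutations of $B$.

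The number of chosen fibres of type $s$ in a given layer is hypergeometric with $V_s$ draws. It deviates from its mean by more than $\sqrt{kV_s}$ with probability at most $2e^{-2k}$. There are at most $2^k(k+1)^2$ pairs of a layer and a type. We may thus fix a choice in which each of these numbers is within $2\sqrt{kV_s}$ of $\beta_{\underline s}V_s$.

Consider a low layer. Let $s$ be a fractional index maximizing $V_s$, and put $V=V_s$. Implied constants below depend only on $r$, the profile and $p$. We claim that, for $i=1,2$,
$$D_i(Y)=D_i(\mu)+O(\sqrt{kV}),\qquad D_i(\mu)=\Omega(V/k^2).$$
The first estimate follows from our choice and the first claim of Lemma 4. For $i=1$, the second follows from (3). For $i=2$, assume $V>0$ and use (4). If $\sigma-s<m$, its term $s$ suffices, as $L\binom{m-1}{\sigma-s}\ge V/m$. If $\sigma-s=m$, then $2\sigma<r+m$ forces $s+1\le r/2$, and the term $s+1$ suffices.

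Thus $D_i(Y)\ge0$ if $V=0$, and $D_i(Y)>0$ if $V\ge k^6$.

Suppose that $0<V<k^6$. Both $\binom m{\sigma-s}$ and $L$ then lie in $[1,k^6)$. Apply $\binom\ell a\ge2^{\min\{a,\ell-a\}}$ to each. As the layer is low, $\min\{\sigma-s,m-\sigma+s\}\ge\sigma-r$, so $\sigma=O(\log k)$. Then $t-\sigma=\Omega(k)$, and the bound on $L$ gives $m\ge k-t-O(\log k)=\Omega(k)$. In particular $\sigma/m=o(1)$.

It follows that $V_1>0$ and $V_{s'}=o(V_1)$ for all $s'\ge2$. A fibre contributes $0$ to $D_1(Y)$ if its type is $0$, exactly $1$ if its type is $1$, and $O(1)$ otherwise. Hence $D_1(Y)>0$.

For $D_2$, let $Y_0$ be the set of misleading outputs. Its indicator is the multiplicity of the profile that vanishes for all $s<r/2$, so $D_2(Y_0)\ge0$ by (4). Every output in $Y\setminus Y_0$ has type at least $2$, hence $s_B\ge1$. Each such output in the layer adds at least $1/n-\sigma/m>0$. Hence $D_2(Y)\ge0$.

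So far we have used only that $t$ and $k-t$ are $\Omega(k)$. Complementation, as in Remark 1, therefore handles the high layers.

For strictness, fix $A$ and a fractional index $s$. The mean of $s_A$ over the fibres of type $s$ is $m\frac{t-s}{k-r}=(p+o(1))m$. By Markov's inequality, a proportion at least $1-2p-o(1)$ of them have $s_A\le m/2$, and these lie in low layers. Since $Z_s$ is exponential in $k$, some low layer has $V\ge k^6$. ∎

### C. One output-set against all weights

We use the profile
$$\beta_s^*\triangleq\frac{s(s-1)}{(r-s)(r-1-s)},\qquad 0\le s<r/2.$$
Its multiplicities sum to $T_r$, because $\binom n{s-1}+\beta^*_s\binom ns=\binom rsf_r(s)$ for $s<r/2$.

Take $R=[r]$ and $j=1$. In a fibre of type $s<r/2$, there are $\binom n{s-1}$ misleading outputs with $h=1-s$ and $\binom ns$ helpful outputs with $h=n-s$. Complementing on $[r]$ negates $h$. Suppose $Y$ contains all misleading outputs and a proportion $\tilde\beta_s$ of the helpful outputs of type $s$. Writing $w_s$ for the weight of type $s$, we obtain
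$$\sum_Ywh=\sum_{s\ne r/2}|w_s|\,Z_s\binom n{\underline s}(n-\underline s)\big(\tilde\beta_s-\beta^*_{\underline s}\big).\tag{6}$$
Rounding $\beta^*$ down therefore works against all weights simultaneously.

Define the gap
$$G(k,t)\triangleq N_{\rm bud}-1-\max\{|Y|:Y\text{ defeats every budget decoder}\}.$$
Theorem 1 gives $G\ge0$, and every budget decoder has threshold at least $N_{\rm bud}-G$.

**Theorem 2.**

1. $G(k,t)=0$ whenever $N_{\rm bud}=N_{\rm wc}$, and in particular for $k\ge5t-4$.
2. For every $\epsilon>0$ there is a constant $c_\epsilon$ such that $G(k,t)\le c_\epsilon$ for all $t\le(\frac12-\epsilon)k$.
3. As $k\to\infty$, $G(k,t)=o(\min\{N_{\rm bud},M-N_{\rm bud}\})$ uniformly over $1\le t<k/2$.

*Proof.* 1) Take the $N_{\rm wc}-1$ outputs with $\mathbf y[1]\ne\mathbf y[2]$. While positions $1$ and $2$ are undecided, $v_1=-v_2$, and also $v_1=v_2$ by symmetry. Neither position can be decided.

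2) Suppose that $G\to\infty$ along a sequence of parameters. By part 1 and Lemma 2, we may assume that $t/k\to p\in[\frac15,\frac12-\epsilon]$ and that a fixed $r\ne2$ maximizes $T_r$. With $q=1-p$, both $\tau_3=pq$ and $\tau_4=pq(1+4pq)$ are less than $\tau_2=2pq$. Thus $r\ge5$.

Apply Lemma 5 to $\beta^*$. By (6) and Lemma 3, the resulting set defeats every budget decoder. Rounding loses at most $\binom rs$ outputs of type $s$, so $|Y|\ge T_r-2^r$. Hence $G\le2^r$, a contradiction.

3) By part 1, it suffices to treat sequences with $t/k\to p\in[\frac15,\frac12]$. Along these, $N_{\rm bud}\to\infty$ and $M-N_{\rm bud}\ge(1-2p_1)M\ge M/k\to\infty$. Part 2 settles $p<\frac12$, so let $p=\frac12$. Then $T_k/M=f_k(t)\to1$, whereas $\tau_r(\frac12)<1$ for fixed $r$. Hence $N_{\rm bud}/M\to1$, and a maximizing $r$ tends to infinity.

We now round inside the fibres. For $2\le s<r/2$, choose a family $F_s$ of $s$-subsets of $B$ that is invariant under the cyclic shift and satisfies
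$$\beta^*_s\binom ns-n\le|F_s|<\beta_s^*\binom ns.$$
This is possible because orbits have size at most $n$. Let $Y$ consist of:

- all misleading outputs;
- the helpful outputs of type $s$ whose ones in $B$ form a member of $F_s$;
- the helpful outputs of type $r-s$ whose zeros in $B$ form a member of $F_s$.

Put $\beta_s=|F_s|/\binom ns$. For large $r$ this defines a profile with $\beta_s>\beta_{s-1}$ for $4\le s\le r/2$. Indeed, $\beta_2^*\binom n2<2$ forces $\beta_2=0$. For $4\le s<r/2$ we have $\beta_s^*-\beta_{s-1}^*\ge\frac2s\beta_s^*\ge6/r^2$, while rounding changes $\beta^*_s$ by at most $n/\binom n4=O(r^{-3})$. Finally, $\beta_s<1$ for $s<r/2$.

In each fibre, the summands of $D_i$ depend only on $\mathbf y[1]$, so $D_i(Y)=D_i(\mu)$. Lemma 4 and Remark 1 give the weak inequalities of Definition 4. For strictness, take $\sigma=\lfloor t(r+m)/k\rfloor$, which gives a low layer with $L>0$. Then $s=\min\{\lfloor r/2\rfloor,\sigma\}$ satisfies $s\ge4$ and $0\le\sigma-s\le\lfloor m/2\rfloor\le m-1$. Its term in (4) is positive, so $Y$ is steering.

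All terms of (6) are nonpositive, and the term $s=\lfloor tr/k\rfloor$ is negative. By Lemma 3, $Y$ defeats every budget decoder.

Rounding affects only fibres with $2\le\underline s<r/2$, and costs at most $n$ in each. Such a fibre contributes
$$\binom n{\underline s}(1-\beta^*_{\underline s})\ge\binom n{\underline s}\frac{r-2\underline s}r=\Omega(r^2)$$
to $M-T_r$. Thus $G\le T_r-|Y|=O((M-T_r)/r)=o(M-N_{\rm bud})$. Since $N_{\rm bud}/M\to1$, this proves the claim. ∎

**Corollary 3.** Let $t/k\to p\in(0,\frac12)$. The least threshold of a budget decoder is $(\rho(p)+o(1))M$. If $p\ge1-1/\sqrt2$, there is $c>0$ such that, for large $k$, a single output-set of size at least $(1+c)\max\{N_{\rm wc},N_{\rm wmaj}\}$ defeats every budget decoder.

*Proof.* The first claim combines Theorems 1 and 2 with Lemma 2. For $p\ge1-1/\sqrt2$ we have $2p(1-p)\le\frac p{1-p}$, so $\max\{N_{\rm wc},N_{\rm wmaj}\}/M\to\frac p{1-p}<\rho(p)$. ∎

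## IV. The Linear Weights

### A. Two small counterexamples

We identify outputs with their supports.

**Example 1 (C1 is false).** Let $k=8$ and $t=3$, so that $N_{\rm wc}=31$ and $N_{\rm wmaj}=34$. Take all $21$ triples containing $1$. Add the $14$ triples of $\{2,\dots,7\}$ that remain after deleting three complementary pairs. Each of $2,\dots,7$ lies in seven of these. Then $|Y|=35$, a case not covered by the enumeration in [6, Table III].

The column sums are $(21,13,\dots,13,6)$, and the first votes are $(-14,18,\dots,18,46)$. Position $8$ is decided. The six outputs containing $8$ now have weight $3$, and the others have weight $1$. Hence
$$v_1=-18-15+14=-19,\qquad v_2=\dots=v_7=12+5+0=17.$$
Position $1$ is decided wrongly, and there is no tie to revisit.

Here $(T_2,\dots,T_8)=(30,15,31,27,\frac{103}3,\frac{65}2,\frac{63}2)$. Thus $N_{\rm bud}=35$, and the harmonic rule decodes every output-set of this size.

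**Example 2 (C2 is false for every budget decoder).** Let $k=7$ and $t=3$. Take the ten triples of $\{2,\dots,6\}$ and the five triples containing $\{1,7\}$. Then $|Y|=15$ and the column sums are $(5,7,7,7,7,7,5)$, so majority succeeds.

A budget decoder starts with position $1$ or $7$, and by symmetry we may assume $7$. The first ten outputs then have weight $0$, and the other five have a common weight $w>0$. The votes are $v_1=-5w$ and $v_2=\dots=v_6=3w$. Both branches fail.

### B. The threshold of the linear decoder

Let $N_{\rm lin}$ be the threshold for linear weights. Let $\mathbf e\in\mathbb F_2^r$ have independent Bernoulli$(p)$ entries, and evaluate $w=r-2s$ and $h$ at $\mathbf e$ with $R=[r]$ and $j=1$. Define
$$\kappa_r(p)\triangleq\max\big\{\mathbb E\,\nu(\mathbf e)\ :\ \nu:\mathbb F_2^r\to[0,1],\ \mathbb E[\nu wh]\le0\big\},\qquad\lambda(p)\triangleq\sup_{r\ge2}\kappa_r(p).$$
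The multiplicity of $\beta^*$ is feasible, so $\lambda(p)\ge\rho(p)$.

**Theorem 4.**

1. If $k\ge11t-10$, then $N_{\rm lin}=N_{\rm wc}$. In particular, (C1) holds in this range.
2. If $t/k\to p\in(0,\frac12)$, then $N_{\rm lin}/M\to\lambda(p)$.

*Proof.* 1) We show that failure implies $|Y|\le T_2$. For $r=2$ this is (2) with $\eta=\frac12$. For $r\ge3$, take $\eta=2/(r-2)^2$ and put $z=\frac{s-1}{r-2}$.

If $\mathbf y[j]=1$, the summand of (2) is $(1+2z(1-2z))_+\le1+2z$. If $\mathbf y[j]=0$, it is $(5z^2-(3z-1)^2)_+$. This vanishes for $s\le1$, and for $2\le s\le r-1$ it is at most $\frac{5s(s-1)}{(r-1)(r-2)}$. Averaging over $S$,
$$|Y|/M\le p_1+2\frac{r-1}{r-2}p_2+5p_2\le p_1+9p_2.$$
This is at most $T_2/M=2(p_1-p_2)$ when $k\ge11t-10$.

2) For the upper bound, take a sequence of sets on which the decoder fails, with $R$ and $j$ from Lemma 1. Pass to a subsequence on which $r$ is constant or tends to infinity.

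If $r$ is constant, record for each pattern on $R$ the proportion of outputs with that pattern that lie in $Y$. Every limit point of these proportions is a feasible $\nu$, so $\limsup|Y|/M\le\kappa_r(p)$. If $r\to\infty$, use (2) with $\eta^{-1}=r^2(1-2p)(1-p)$. Since $s/r\to p$ in probability, bounded convergence gives $\limsup|Y|/M\le\frac p{1-p}<\lambda(p)$.

For the lower bound, fix $r$. If $r\le4$, then $wh\ge0$, with equality exactly on misleading patterns. Hence $\kappa_r=\tau_r\le2p(1-p)$, and $N_{\rm lin}\ge N_{\rm wc}$ suffices.

Let $r\ge5$. Misleading patterns have $wh\le0$. Helpful patterns have the positive cost $wh=(r-2\underline s)(r-1-\underline s)$, which decreases with $\underline s$. The program defining $\kappa_r$ is a fractional knapsack, solved by taking patterns in order of increasing cost. By the calculation behind (6), the total cost is negative when only misleading patterns are taken. It is positive once all patterns with $\underline s\ge2$ have been added.

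An optimum is therefore a profile that is $0$ below some index $2\le s_0<r/2$, is $1$ above it, and has $\beta_{s_0}\in(0,1]$. Decrease $\beta_{s_0}$ by an arbitrarily small amount and apply Lemma 5. Then $\frac1M\sum_Ywh$ has a negative limit, so Lemma 3 shows that $Y$ defeats the linear decoder. The limit of $|Y|/M$ is arbitrarily close to $\kappa_r(p)$. ∎

### C. Comparison with bit-wise majority

For $t$ near $k/2$, it is more informative to count missing outputs. Put $\delta=1-2t/k$. Majority can fail only if at least $M-N_{\rm maj}+1=\delta M$ outputs are missing. Define
$$\gamma(k,t)\triangleq\frac{M-N_{\rm maj}+1}{M-N_{\rm lin}+1}.$$
Either part of the conjecture would imply $\gamma\le1$.

**Theorem 5.** For all $1\le t<k/2$, we have $\gamma(k,t)\le3+5\sqrt{\ln k}$. Along an infinite sequence of parameters, $\gamma(k,t)\ge(\frac18-o(1))\sqrt{\log_2k}$.

*Proof.* Expectations are over uniform $\mathbf y\in S$. Write $x_j=(-1)^{\mathbf y[j]}$, so that $w=\sum_{j\in R}x_j$ after correct steps. On the full sphere, every vote equals $M\,\mathbb E[w^2]/|R|$.

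*Construction.* Let $d=k-2t$ and $1\le m<t$, and let $C$ consist of the last $m$ positions. Let $X$ be the set of outputs with $\mathbf y[1]=0$ and ones throughout $C$. Take $Y=S\setminus X$. The missing fraction is
$$\varepsilon=\frac{|X|}M=2^{-m-1}\Big(1+\frac{d+m}{k-m}\Big)\prod_{i=0}^{m-1}\Big(1-\frac{d+i}{k-i}\Big).\tag{7}$$

When $R=[k-m]\cup A$ with $A\subseteq C$, every output of $X$ has $w=d+m-|A|>0$. The mean of $x_j$ over $X$ is $-1$ for $j\in A$, is $1$ for $j=1$, and is $\xi=\frac{d+m-1}{k-m-1}>0$ for the other $j\in R$. Deleting $X$ thus raises the votes on $A$ and lowers all others. A correct branch must reach $R=[k-m]$.

There $w=d-\sum_{j\in C}x_j$ has mean in $[0,d]$. Its variance is at most $m$, since the $x_j$ are negatively correlated. For $2\le b\le k-m$,
$$\frac{v_1+v_b}M\le\frac{2(d^2+m)}{k-m}-\varepsilon(d+m)(1+\xi).$$
This is negative, and so $Y$ defeats the decoder, whenever
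$$\varepsilon\ge\frac{2(d^2+m)}{(d+m)(k-m)}.\tag{8}$$

Let $d\to\infty$ through even values, with $m=d^2$ and $k=2^{m+4}$. Then $\varepsilon=(8+o(1))/k$, and the right side of (8) is below $4/(k-m)$. Hence $\gamma\ge\delta/\varepsilon=(\frac18+o(1))d$, where $d=\sqrt{\log_2k-4}$.

*Upper bound.* Suppose the decoder fails on $S\setminus X$, where now $X$ is arbitrary and $|X|=\varepsilon M$. Take $R$ and $j$ from Lemma 1, and put $Q=\sqrt{\mathbb E[w^2]}\ge\mathbb Ew=r\delta$. By Lemma 1 and (1),
$$\sum_Xwh\ge\sum_Swh=(r-1)MQ^2/r.$$
As $|h|\le r-1$, this gives
$$\mathbb E\big[|w|\,\mathbb 1_X\big]\ge Q^2/r\ge\delta Q.\tag{9}$$
Cauchy–Schwarz yields $\varepsilon\ge\delta^2\ge k^{-2}$. If $\delta\ge\frac12$, then $\delta/\varepsilon\le2$.

Otherwise let $\ell=\min\{r,k-r\}$. Then $Q^2\ge\operatorname{Var}w=(1-\delta^2)\frac{r(k-r)}{k-1}\ge\frac38\ell$. Up to sign and a constant, $w$ is a sum of $\ell$ values $\pm1$ drawn without replacement. Hence $|w-r\delta|>\sqrt{8\ell\ln k}$ has probability at most $2k^{-4}$. Using Cauchy–Schwarz on this event,
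$$\mathbb E\big[|w|\,\mathbb 1_X\big]\le\varepsilon\big(r\delta+\sqrt{8\ell\ln k}\big)+\sqrt2\,k^{-2}Q\le\varepsilon Q\big(3+5\sqrt{\ln k}\big).$$
Comparison with (9) bounds $\delta/\varepsilon$, and hence $\gamma$. ∎

**Example 3.** Take $k=8000$, $t=3998$ and $m=10$. By (7), $4.8\cdot10^{-4}<\varepsilon<4.9\cdot10^{-4}$. The right side of (8) is below $4.7\cdot10^{-4}$, and $\delta=5\cdot10^{-4}$. The linear decoder therefore fails on a set of more than $N_{\rm maj}$ outputs.

## V. Conclusion

Among budget decoders, the harmonic rule is optimal up to an additive constant when $t/k$ is bounded away from $\frac12$, and asymptotically optimal throughout. Its threshold is below that of majority for every $t\ge2$, a guarantee that the linear rule lacks. When $t/k\to p\in[1-1/\sqrt2,\frac12)$, every budget decoder exceeds both $N_{\rm wc}$ and the conjectured threshold by a constant factor.

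The lower bound applies to the decoders of Definition 1 and is not a computational one. In that range, a decoder reaching $N_{\rm wc}$ must depart from the definition, for example in its selection order or its signs. The exact value of $G(k,t)$ when $N_{\rm bud}>N_{\rm wc}$ remains open.
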